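# Finite Elasticity for General Combinatory Grammars: A Correction and a Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moreau (2007) states that the structure languages of rigid General Combinatory Grammars have finite elasticity whenever the rules are strictly arguments consuming. We show that this statement is false. We then give a short counting proof of a corrected statement, for a finite vocabulary and a finite set of *exact* rules, that is, rules which ask for precisely the arguments they remove. This includes Kanazawa's theorem on AB grammars. Exactness is also necessary when the rules are linear and include the application rules, and the vocabulary has at least four words.

**Keywords** Gold's Model, Categorial Grammars, Finite Elasticity, Arguments Consuming Rules

## 1.1 Introduction

A learner who hears only correct sentences has to revise its guess whenever a sentence falls outside it. A class of languages has finite elasticity if no sequence of examples can force such revisions forever. This property is a standard route to learnability in the model of Gold (1967).

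Kanazawa (1998) proved finite elasticity for the structure languages of rigid AB grammars, and deduced that k-valued AB grammars are learnable from strings. Moreau (2007) asked which features of the AB rules are responsible. His main theorem (Theorem 1 in his subsection 1.3.2) asserts finite elasticity for every set of *strictly arguments consuming* rules. Both authors use a unification algorithm to turn the examples into an ascending chain of grammars without useless types, and then analyse the substitutions along this chain. In Moreau's paper this takes two lemmas, five propositions and a corollary, with the details left to his thesis.

That theorem cannot be proved at its stated strength, because it is false. It fails for the first example of strictly arguments consuming rules in Moreau (2007). The definition allows a rule to remove an argument without asking for it, or to ask for an argument without removing it. Either possibility can produce infinite elasticity (subsection 1.3.3).

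When both are excluded, and the vocabulary and rule set are finite, the theorem follows from two short lemmas (subsection 1.3.2). The main step counts types in a single grammar. No unification, useless types or chains of substitutions are needed, so the argument also simplifies the AB case.

## 1.2 Gold's Model and Combinatory Grammars

### 1.2.1 Elasticity

A class of languages has *infinite elasticity* if there are objects T₀, T₁, … and languages L₁, L₂, … in the class such that, for all i ≥ 1,

$$\{T_0,\dots,T_{i-1}\}\subseteq L_i \quad\text{and}\quad T_i\notin L_i .$$

Otherwise it has *finite elasticity*. An indexed family of recursive languages with finite elasticity is learnable (Wright (1989), Motoki et al. (1991)).

The next result is used only in Corollary 1.

**Transfer theorem (Kanazawa (1998))** *Let 𝓜 be a class of subsets of V with finite elasticity. Let F ⊆ V′ × V relate each element of V′ to finitely many elements of V. Then { F⁻¹[M] | M ∈ 𝓜 } has finite elasticity.*

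### 1.2.2 General Combinatory Grammars

*Types* are terms built from primitive types with a given set of operators. Operators of arity 0 are *constants*. A *rule* is an expression A₁ … Aₙ → B, whose premises Aᵢ and conclusion B are terms over variables. Its *instances* are obtained by substituting types for the variables. Throughout, the vocabulary Σ and the rule set ℛ are finite.

An *ℛ-grammar* G assigns finitely many types to each word, and has a sentence type s built from operators alone. It is *k-valued* if each word has at most k types. It is *rigid* if each word w has at most one type, then written G(w).

A *structure* is a finite ordered tree whose leaves carry words and whose internal nodes carry rules, with one daughter per premise. The grammar G *generates* a structure if its nodes can be labelled with types so that:

- each leaf receives a type of its word;
- the labels of each internal node and its daughters form an instance of its rule;
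- the root receives s.

The generated structures form the structure language SL(G). Their sequences of leaves form the string language L(G). AB grammars are the case of the two rules A/B B → A and B B\A → A.

## 1.3 Scope and Limits of the Counting Approach

### 1.3.1 Definitions

As in Moreau (2007), every operator of positive arity has one *principal* position, and its other positions are *argument* positions. If t = f(t₁, …, tₙ) with n ≥ 1, then pr(t) is the term in the principal position and args(t) is the set of terms in the argument positions. For instance, pr(A/B) = A and args(A/B) = {B}.

We leave pr undefined on variables, primitive types and constants. The sequence t, pr(t), pr²(t), … consists of distinct terms and ends in the *head* of t. The arguments met along this sequence form the set args\*(t).

**Definition 1 (Strictly arguments consuming rule, after Moreau)** A rule A₁ … Aₙ → B is *strictly arguments consuming* if it has a premise C, its *consumer*, such that:

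- B = prᵈ(C) for some d ≥ 1, which we call the *degree* of the rule;
- every element of args\*(C) is a variable;
- every other premise, called a *side premise*, belongs to args\*(C);
- an element of args\*(C) which is not a premise occurs only once in C.

All rules below are strictly arguments consuming.

**Definition 2 (Exact rule)** Such a rule is *exact* if its set of side premises equals its set of *removed arguments*,

$$\mathrm{args}(C)\cup \mathrm{args}(\mathrm{pr}(C))\cup\dots\cup \mathrm{args}(\mathrm{pr}^{d-1}(C)).$$

Substitution commutes with pr and args wherever they are defined. Hence this equality also holds in every instance of an exact rule.

**Example 1** The AB rules are exact. So is Moreau's rule A B f(A, g(D, g(C, E)), B, D) D → g(C, E), where the second position of f and of g is principal. The rule A/B → A is not exact, since it removes B without asking for it. Nor is (A/B)/C C B → A/B, which asks for B without removing it.

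**Definition 3 (Address)** A leaf carrying the word w has *address* (w, 0). If a node carries a rule of degree d and its consumer daughter has address (w, k), the node has address (w, k + d). The second component of an address is the *rank* of the node.

This is the usual assignment of head words in categorial derivations, with a counter added. Addresses depend only on the structure. If a rigid grammar G generates the structure, induction from the leaves shows that

$$\text{a node with address }(w,k)\text{ has label }\mathrm{pr}^k(G(w)). \tag{1}$$

### 1.3.2 Finite Elasticity for Exact Rules

The first lemma reads a structure as a list of conditions on the lexicon, an idea found in Buszkowski and Penn (1990). It does not require exactness.

**Lemma 1** *If the ranks occurring in structures T₀, T₁, … are bounded, there is an N ≥ 1 such that every rigid grammar generating all Tᵢ with i < N generates all the Tᵢ.*

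*Proof.* By (1), a rigid grammar G generates T if and only if:

- prᵏ(G(w)) is defined for each address (w, k) in T;
- for each internal node, the types so given to it and its daughters form an instance of its rule;
- the type so given to the root is the sentence type of G.

Each of these conditions on G is specified by an address, or by a rule with one address for each premise and for the conclusion. Since Σ and ℛ are finite and ranks are bounded, the whole sequence imposes finitely many distinct conditions. Choose N so that each is imposed by some Tᵢ with i < N. ∎

Now fix a rigid grammar G and a finite nonempty set D ⊆ SL(G), labelled as in (1). If a node carries a rule of degree d and its consumer daughter has label c, we say that the node *opens* the types c, pr(c), …, prᵈ⁻¹(c). Define:

- U(D), the set of types opened in D;
- Q(D), the set of types which are opened or occur as labels in D;
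- E(D), the disjoint union of U(D) and the set of words occurring in D.

Put π(w) = G(w) for a word and π(u) = pr(u) for an opened type. Then π maps E(D) onto Q(D). Since U(D) ⊆ Q(D), the *excess* δ(D) = |E(D)| − |Q(D)| satisfies

$$0\le\delta(D)\le|\Sigma|. \tag{2}$$

Like the number of heads in the arguments of Kanazawa and Moreau, the excess is a monotone quantity bounded by |Σ|. Here, however, the grammar stays fixed and only the sample grows.

**Lemma 2** *Suppose the rules are exact and G is rigid. If D ⊆ D′ are finite nonempty subsets of SL(G) with Q(D) ≠ Q(D′), then δ(D) < δ(D′).*

*Proof.* Write U, Q, E and U′, Q′, E′ for the sets attached to D and D′. The set Q contains s. It also contains every argument of a type u ∈ U: by exactness, this argument labels a side daughter of a node of D which opens u.

Assume δ(D′) ≤ δ(D), that is, |E′ ∖ E| ≤ |Q′ ∖ Q|. Each element of Q′ ∖ Q has a preimage under π in E′ ∖ E. By the inequality, these preimages exhaust E′ ∖ E. In particular,

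$$u\in U'\ \text{ and }\ \mathrm{pr}(u)\in Q\quad\Longrightarrow\quad u\in U. \tag{3}$$

We show, from the roots downwards, that every label and every opened type of D′ lies in Q. Each root has label s ∈ Q. Consider an internal node with label prᵈ(c) ∈ Q, where c labels its consumer daughter. Applying (3) d times, and using U ⊆ Q, we find in turn that prᵈ⁻¹(c), …, pr(c), c belong to U. By exactness, the label of each side daughter is an argument of one of these types, so it belongs to Q. Thus the types opened at this node and the labels of all its daughters lie in Q.

Hence Q′ = Q, contrary to the hypothesis. ∎

**Theorem 1** *Let Σ be finite and let ℛ be a finite set of exact rules. For any class 𝒢 of rigid ℛ-grammars over Σ, the class { SL(G) | G ∈ 𝒢 } has finite elasticity.*

*Proof.* Suppose T₀, T₁, … and SL(G₁), SL(G₂), … witness infinite elasticity. By Lemma 1, the ranks in the Tᵢ are unbounded. For a finite nonempty set D of structures, let ℓ(D) be one more than its largest rank. We can choose initial segments $D_0\subset D_1\subset\dots\subset D_{|\Sigma|+1}$ of the sequence with

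$$\ell(D_{j+1})>|\Sigma|\,\ell(D_j)\qquad(0\le j\le|\Sigma|).$$

Some grammar G among the Gᵢ generates all these segments. Compute Q and δ with this G.

By (1), Q(D) consists of the types prᵏ(G(w)) such that D contains an address (w, k′) with k′ ≥ k. For a fixed word these types are distinct, so

$$\ell(D)\le|Q(D)|\le|\Sigma|\,\ell(D).$$

Therefore $|Q(D_j)|<|Q(D_{j+1})|$ for each j. By Lemma 2, the excess increases strictly |Σ| + 1 times, which contradicts (2). ∎

Kanazawa's passage from structures to strings applies as usual.

**Corollary 1** *Let ℛ be a finite set of exact rules, each with at least two premises. For every k ≥ 1, the string languages of k-valued ℛ-grammars over a finite vocabulary Σ have finite elasticity.*

*Proof.* Numbering the types of each word turns a k-valued grammar G into a rigid grammar G′ over Σ × {1, …, k}. Let F relate a string to the structures over this vocabulary whose leaves spell it when the numbers are erased. There are finitely many such structures, since ℛ is finite and every internal node branches. As L(G) = F⁻¹[SL(G′)], Theorem 1 and the transfer theorem give the result. ∎

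### 1.3.3 Where the Original Statement Fails

Example 1 of Moreau (2007) gives the following strictly arguments consuming rules for optional arguments. We write / for his operator /?, and take s to be a constant.

$$\mathcal R_?:\qquad A/B\ \ B\to A,\qquad\qquad A/B\to A .$$

**Proposition 1** *The structure languages of rigid $\mathcal R_?$-grammars over two words have infinite elasticity.*

*Proof.* Let a₂, a₃, … be distinct primitive types. For each n ≥ 2, define types (depending on n) by

$$t_n=a_n,\qquad t_{n+1}=a_{n+1},\qquad t_k=t_{k+1}/t_{k+2}\quad(k=n-1,\dots,0).$$

Let Gₙ = { w : t₀ ; r : s/t₁ }. Write α and ε for nodes carrying the first and the second rule. Put Pₖ = εᵏ(w) and, for m ≥ 2,

$$T_m=\alpha(r,\alpha(P_0,\alpha(P_1,\dots\alpha(P_{m-2},P_m)\dots))).$$

In Gₙ, the structure Pₖ has type tₖ for k ≤ n. For k < n, applying Pₖ to a structure of type tₖ₊₂ gives type tₖ₊₁. So if m ≤ n, the α-nodes of Tₘ receive, from the inside out, the types tₘ₋₁, …, t₁, s.

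On the other hand, Pₙ₊₁ has no type, because tₙ is primitive. Thus Gₙ generates T₂, …, Tₙ but not Tₙ₊₁. ∎

These grammars also locate an error in the proof of Proposition 4 of Moreau (2007). That proof considers a chain of substitutions σₙ, and sums the lengths of the sequences σₙ(x), pr(σₙ(x)), … over the primitive heads x of the lexicon. From the sum being eventually constant, it infers that each σₙ(x) is eventually primitive. Here Gₙ has the single primitive head aₙ, and Gₙ₊₁ is obtained by σₙ(aₙ) = aₙ₊₁/aₙ₊₂. The sum is always 2, yet σₙ(aₙ) is never primitive.

The failure is not peculiar to this example. Call a rule *linear* if its consumer has a variable as head and contains no variable twice. An *application rule* for an operator f is an exact rule of degree 1 whose consumer is f(X₁, …, Xₙ), with distinct variables Xᵢ.

**Theorem 2** *Let ℛ be a finite set of linear, strictly arguments consuming rules which contains an application rule for every operator occurring in it. Let Σ be finite with |Σ| ≥ 4. The class of structure languages of all rigid ℛ-grammars over Σ has finite elasticity if and only if every rule of ℛ is exact.*

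*Proof.* Theorem 1 gives one direction. For the other, it suffices to find structures Tₘ with unbounded ranks such that any finitely many of them are generated by one rigid grammar. By (1), no rigid grammar generates them all. We then obtain infinite elasticity by choosing alternately a grammar which generates the structures chosen so far, and a Tₘ which it misses.

Let R ∈ ℛ be a rule which is not exact, with consumer C and conclusion B. Let X be the head of C, and let Y be a variable which is a side premise or a removed argument, but not both. Write C[x, y] and B[x, y] for the results of substituting x for X, y for Y, and s for all other variables.

Our grammars contain a word z : s, which supplies every argument other than Y. Successive application rules therefore give a derived rule

$$\alpha:\quad C[x,y]\ \ y\ \Rightarrow\ x .$$

By a derived rule we mean a fixed tree, independent of x and y, with at least one hole for each premise. All holes for the same premise are filled with the same structure.

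*Case 1: Y is removed but is not a premise.* By linearity, Y does not occur in B. So R, followed by application rules, gives a derived rule ε : C[x, y] ⇒ x. Repeat the construction of Proposition 1, with C[x, y] in place of x/y and with the derived rules α and ε. The grammar Gₙ, extended by z : s, generates T₂, …, Tₙ. The ranks are unbounded, since the root of Pₘ has rank at least m.

*Case 2: Y is a premise but is not removed.* Then Y ∈ args\*(B). The application rules give the first two derived rules below, and R gives the third:

$$\beta:\ C[x,y]\Rightarrow B[x,y],\qquad \gamma:\ B[x,y]\ \ y\Rightarrow x,\qquad \rho:\ C[x,y]\ \ y\Rightarrow B[x,y].$$

For each n ≥ 1, put cₙ = cₙ₊₁ = bₙ = s and

$$c_k=C[c_{k+2},b_{k+1}],\qquad b_k=B[c_{k+2},b_{k+1}]\qquad(k=n-1,\dots,0).$$

Let Gₙ = { w₀ : c₀ ; w₁ : c₁ ; r : C[s, b₀] ; z : s }. Define

$$P_0=w_0,\qquad P_1=w_1,\qquad P_{k+2}=\gamma(\beta(P_k),\beta(P_{k+1})),$$

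$$T_m=\alpha(r,\rho(P_0,\rho(P_1,\dots\rho(P_{m-1},\beta(P_m))\dots))).$$

By induction, in Gₙ the structure Pₖ has type cₖ for k ≤ n, and β(Pₖ) has type bₖ for k < n. So if m < n, the displayed uses of ρ give the types bₘ₋₁, …, b₀, and Gₙ generates Tₘ. The root of Pₖ₊₂ has larger rank than the root of Pₖ, so the ranks are unbounded. ∎

The finite elasticity claim for strings, in Corollary 3 of Moreau (2007), fails as well.

**Proposition 2** *For the rules A/B B → A and (A/B)/C C → A, the string languages of rigid grammars over three words have infinite elasticity.*

*Proof.* Use the grammars and structures of Case 1, with s a constant. The string of Tₘ contains one r, m occurrences of w, and at least 0 + 1 + … + (m − 2) occurrences of z. Its length is therefore at least quadratic in m.

Fix n, and consider any structure generated by Gₙ with this string. Following consumer daughters leads from each internal node to a leaf. By (1), this leaf does not carry z, and each leaf is reached from at most K internal nodes, where K depends only on n. The tree is binary, so it has at most K(m + 1) + 1 leaves. This is impossible for large m.

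Thus each L(Gₙ) misses one of these strings, while any finitely many of them lie in some L(Gₙ). Choosing grammars and strings alternately, as above, gives infinite elasticity. ∎

## 1.4 Discussion

The proof of Lemma 2 uses each half of exactness once. Because removed arguments are supplied, the arguments of an opened type have already been seen in the sample. Because supplied arguments are removed, the downward induction meets no other arguments. The two cases of Theorem 2 show that neither half can be omitted.

Optional and iterated arguments are a known source of difficulty in related formalisms. The finite elasticity theorem of Béchet et al. (2004) for categorial dependency grammars excludes both, and Béchet and Foret (2024) review negative results for iteration. Moreau (2007) himself obtains infinite elasticity from a non-strict iteration rule, also through recursively nested types. Proposition 1 shows that the frontier he was looking for passes inside the class of strict rules.

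Our counter-examples concern the definitions as printed in Moreau (2007). They refute finite elasticity only. Rigid structure languages remain learnable by the results of Kanazawa (1998), and we do not decide whether k-valued string languages are learnable for rules which are not exact. Nor do we classify all sets of strictly arguments consuming rules: without linearity or the application rules, we have proved only that exactness is sufficient.
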